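# Counting the Scalarized Saddle Points of Vector-Valued Matrix Games with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The saddle points of all the linear scalarizations of a matrix game with $d$ criteria are described by finitely many square submatrices, called kernels. Their number can be exponential even for $d=2$. We prove that, for each fixed $d$, the expected number is polynomial in the size of the game and in $1/\sigma$ when independent Gaussian noise of variance $\sigma^2$ is added to arbitrary payoffs in $[-1,1]$. For centred Gaussian $n\times n$ games it has order $n^{3(d-1)/2}$, up to a logarithmic factor.

**Keywords**—Minimax theorems, Vector-valued mapping, Scalarization, Matrix games, Smoothed analysis.

Let $X\subset R^m$ and $Y\subset R^n$ be the probability simplices, and let $A_1,\dots,A_d$ be real $m\times n$ matrices. Put $f(x,y)=(x^TA_1y,\dots,x^TA_dy)$. By von Neumann's theorem [1], every linear functional $h$ on $R^d$ gives an equality

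$$v(h):=\min_{x\in X}\max_{y\in Y}hf(x,y)=\max_{y\in Y}\min_{x\in X}hf(x,y).\tag{1}$$

Vector-valued minimax problems go back to Blackwell [2] and Shapley [3], and were developed by Nieuwenhuis [4], Corley [5], Ferro [6], and Tanaka [7]. Much of the theory rests on the family (1). For instance, Li and Wang [8] obtain their inequality for properly minimal points from a saddle point of $hf$, where the strictly positive functional $h$ depends on the point considered. To use such results one has to solve (1) for all $h$ at once, by decomposing the space of weights as in Zeleny [9].

This decomposition can have exponentially many parts, even with two criteria and under the convexity hypotheses of [8] (see Remark 1). We show here that, for a fixed number of criteria, a Gaussian perturbation of the payoffs makes its expected size polynomial. We also determine the exponent for centred Gaussian square games.

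We begin with the notation. Throughout, $m,n,d\ge2$, $N=m+n$, $r=d-1$, and $A(h)=\sum_lh_lA_l$. For a closed convex pointed cone $C\subset R^d$, let

$$C^+:=\{h:h(c)\ge0,\ \forall c\in C\},\qquad C^{+i}:=\{h:h(c)>0,\ \forall c\in C\setminus\{0\}\}.$$

We assume $C\ne\{0\}$. The set $C^{+i}$ is then open and nonempty, and does not contain $0$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. In any dimension, $\mathbf 1$ is the vector of ones and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. Vectors indexed by a subset are extended by zeros when necessary. The centred Gaussian density on $\mathbf 1^\perp$ with covariance $\alpha\,\mathrm{Id}$ is denoted by $\varphi_\alpha$.

A Gaussian vector or matrix is *standard* if its entries are independent $N(0,1)$ variables. We use the following facts about a standard $g$ (see [10]).

- If $\psi$ is $1$-Lipschitz, then $P(\psi(g)>E\psi(g)+t)\le e^{-t^2/2}$.
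- If $P(g\in Z)\ge1/2$, then $P(\operatorname{dist}(g,Z)>t)\le e^{-t^2/2}$.
- If $g$ is an $m\times n$ matrix, then $E\|g\|\le\sqrt m+\sqrt n$.

DEFINITION 1. *(Cf. [11].) Let $A$ be an $m\times n$ matrix, $I$ a set of rows and $J$ a set of columns, with $|I|=|J|\ge1$. The pair $B=(I,J)$ is called* **a kernel of** $A$ *if there are $x\in X$ supported in $I$, $y\in Y$ supported in $J$, and $v\in R$ such that*

$$Ay\ge v\mathbf 1\ \text{ with equality on }I,\qquad A^Tx\le v\mathbf 1\ \text{ with equality on }J.\tag{2}$$

*We call $(x,y)$* **a solution of** $B$. *For $W\subset R^d\setminus\{0\}$, we denote by $\mathcal N(W)$ the number of pairs which are kernels of $A(h)$ for at least one $h\in W$.*

Every solution is a saddle point. Conversely, by the Shapley–Snow theorem [11], every pair of extreme optimal strategies is the unique solution of the linear equations of some kernel. The list of kernels therefore describes, by rational functions of $h$, both $v(h)$ and the extreme points of the set of saddle points of $hf$.

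DEFINITION 2. *(Cf. [12].) The mapping $f$ is called* **a Gaussian perturbation with ratio** $\mu$ *if $A_l=M_l+\sigma G_l$, where $\sigma>0$, the matrices $M_l$ are deterministic, the $G_l$ are independent standard matrices, and*

$$\Big\|\sum_lh_lM_l\Big\|\le\mu\sigma\quad\text{whenever }|h|=1.\tag{3}$$

If all entries of the $M_l$ lie in $[-1,1]$, then (3) holds with $\mu=\sqrt{dmn}/\sigma$.

We can now state the main theorem.

THEOREM 1. *Let $f$ be a Gaussian perturbation with ratio $\mu$. Then*

$$E\,\mathcal N(R^d\setminus\{0\})\le c_1\Big(N^3(1+\mu)^2\sqrt{\log N}\Big)^{d-1}.\tag{4}$$

*If, moreover, $m=n$ and $M_1=\dots=M_d=0$, then*

$$c_2\,n^{3(d-1)/2}\le E\,\mathcal N(C^{+i})\le E\,\mathcal N(R^d\setminus\{0\})\le c_3\Big(n^{3/2}\sqrt{\log n}\Big)^{d-1}.\tag{5}$$

*The constants $c_1$ and $c_3$ depend only on $d$, and $c_2>0$ depends only on $d$ and $C$.*

PROOF. We may assume that $\sigma=1$. The symbol $\lesssim$ denotes an inequality up to a factor depending only on $d$. For the upper bounds, we compare the probability that $B$ is a kernel somewhere in a small box of weights with the probability that it is the kernel of one random matrix. The latter probabilities sum to one.

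*Step 1. Separation of the two players.* Fix a unit vector $h_0$ and an orthonormal basis $e_1,\dots,e_r$ of $h_0^\perp$. Put $A=A(h_0)$, $F_l=A(e_l)$, and $F(t)=\sum_lt_lF_l$. The matrices $A,F_1,\dots,F_r$ are independent. Each is a standard matrix plus a deterministic matrix of norm at most $\mu$.

Let $\alpha=1/(2N)$. We can represent $A$ as

$$A=\bar A+a\mathbf 1^T+\mathbf 1b^T,$$

where $\bar A,a,b,F_1,\dots,F_r$ are independent, $a$ and $b$ have density $\varphi_\alpha$, and $\bar A$ is Gaussian with covariance between $\frac12\mathrm{Id}$ and $\mathrm{Id}$. Indeed, the covariances of $a\mathbf 1^T$ and $\mathbf 1b^T$ have orthogonal ranges and norms at most $1/2$.

Put $\Lambda=\mu+4\sqrt N$, and let $\mathcal G$ be the event that $\bar A,F_1,\dots,F_r$ all have norm at most $\Lambda$. Jensen's inequality gives $E\|\bar A-E\bar A\|\le\sqrt{2N}$. Hence $\mathcal G$ fails with probability at most $de^{-3N}$.

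For a pair $B=(I,J)$, put $k=|I|$ and define

$$Q=\{w=(y,u)\in R_+^J\times R_+^{I^c}:\mathbf 1^Ty=1\},\qquad Lw=\Pi(\Lambda u-\bar Ay),$$

$$Q'=\{w'=(x,u')\in R_+^I\times R_+^{J^c}:\mathbf 1^Tx=1\},\qquad L'w'=-\Pi(\Lambda u'+\bar A^Tx).$$

Then $B$ is a kernel of $A+F(t)$ with solution $(x,y)$ if and only if

$$a=Lw-\Pi F(t)y,\qquad b=L'w'-\Pi F(t)^Tx\tag{6}$$

for some $w=(y,u)\in Q$ and $w'=(x,u')\in Q'$. Here $\Lambda u$ and $\Lambda u'$ are the slacks in (2). The two constants removed by $\Pi$ automatically agree, since both equal $x^T(A+F(t))y$.

Let $T=\{(y,u):\mathbf 1^Ty=0\}$, and let $L_0:T\to\mathbf 1^\perp$ be the restriction of $L$. Both spaces have dimension $m-1$. Primes will always denote the corresponding objects for the other player.

Take $t=0$ and fix $\bar A$. The image under $L$ of the relative boundary of $Q$ is a null set, and so is $L(Q)$ if $L_0$ is singular. Thus, for almost all $(a,b)$, each kernel has one solution, and all coordinates of $w$ and $w'$ are positive. In that case $I$ is both the support of $x$ and the set of best replies to $y$, and similarly for $J$. The support of any optimal strategy consists of best replies to any optimal strategy of the opponent. It follows that **the kernel and its solution are almost surely unique**.

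Let $\alpha_*=(1+1/N)^2\alpha$, and define $A^*$ like $A$, but with $a,b$ of density $\varphi_{\alpha_*}$. Denote its solution by $(x^*,y^*)$. Fix $\rho\in[N^{-1/2},1]$ and put

$$p(\rho)=P\big(\max(|x^*|,|y^*|)\ge\rho/4\big),$$

$$\Omega=\{(w,w')\in Q\times Q':\rho/4\le\max(|x|,|y|)\le2\rho\}.$$

Uniqueness and a linear change of variables give

$$\sum_BE\Big[|\det L_0\det L_0'|\iint_\Omega\varphi_{\alpha_*}(Lw)\,\varphi_{\alpha_*}(L'w')\,dw\,dw'\Big]\le p(\rho).\tag{7}$$

*Step 2. A majorant on a box of weights.* Set

$$\theta=\rho\sqrt N,\qquad K=\sqrt{2\log(8N)},\qquad\lambda=16(1+\mu),$$

$$\kappa=\frac1{2e^5\theta^2\sqrt N},\qquad\delta=\frac{\kappa}{8KN\Lambda},\qquad\varepsilon=\frac{\delta}{r\lambda\rho}.$$

Let $\mathcal E_B$ be the event that, for some $t\in[-\varepsilon,\varepsilon]^r$, the pair $B$ is a kernel of $A+F(t)$ with a solution satisfying $\rho/2<\max(|x|,|y|)\le\rho$. In this step and the next we prove that

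$$\sum_BP(\mathcal E_B)\lesssim p(\rho)+e^{-N}.\tag{8}$$

Since $L_0$ may be nearly singular, we use a regularized inverse. Put

$$\Gamma=L_0^TL_0+\kappa^2\mathrm{Id},\qquad q=\kappa^2\operatorname{tr}\Gamma^{-1}\le N,\qquad S=\Gamma^{-1}L_0^T\Pi,\qquad V=\Pi-L_0S.$$

Let $\gamma_i$ be the standard deviation of the $i$th coordinate of a Gaussian vector in $T$ with covariance $\Gamma^{-1}$. Thus $|\gamma|=\sqrt q/\kappa$.

We have $SS^T\le\Gamma^{-1}$. On $\mathbf 1^\perp$ we have $V=\kappa^2(L_0L_0^T+\kappa^2\mathrm{Id})^{-1}$, so $\operatorname{tr}V^TV\le q$. By the union bound and Markov's inequality, the symmetric closed convex set

$$Z=\{\zeta\in R^m:|(S\zeta)_i|\le K\gamma_i\text{ for all }i,\ \ |V\zeta|\le2\sqrt q\}$$

has standard Gaussian measure at least $1/2$. For the given $B$, it depends only on $\bar A$. Define

$$\ell(y)=\max_l\operatorname{dist}\big(F_ly/(\lambda\rho),Z\big).$$

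If $|y|\le2\rho$, then $F_ly$ is the sum of a vector of length at most $2\mu\rho$ and $|y|g$, where $g$ is standard and independent of $\bar A$. The $l$th distance is therefore at most $(1+\operatorname{dist}(g,Z))/8$. Hence $E[e^{4\ell(y)^2}\mid\bar A]\lesssim1$. By the Cauchy–Schwarz inequality,

$$E\big[e^{2\ell(y)^2+2\ell'(x)^2}\bigm|\bar A\big]\lesssim1\quad\text{for every fixed }(w,w')\in\Omega.\tag{9}$$

Next let $\nu=2K\delta\gamma$, and let $\bar\nu$ be the sum of the $y$-coordinates of $\nu$. Then

$$|\nu|=\frac{\sqrt q}{4N\Lambda}\le\frac1{16N},\qquad\bar\nu\le\frac{\sqrt q}{16N}.\tag{10}$$

The formula $\hat w=(w+\nu)/(1+\bar\nu)$ defines a homothety of the affine hull of $Q$. We write $\hat y$ for the $y$-part of $\hat w$.

Suppose now that $\mathcal G$ and $\mathcal E_B$ occur, and let $t,w_0,w_0'$ be the corresponding solution of (6). By the choice of $\varepsilon$, and by the convexity and symmetry of $Z$,

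$$a=Lw_0+\delta\Pi(\zeta+\xi)\quad\text{with }\zeta\in Z,\ |\xi|\le\ell(y_0).$$

The point $w_1=w_0+\delta S\zeta$ then satisfies $|a-Lw_1|\le\delta(2\sqrt q+\ell(y_0))$.

Consider the symmetric set $O=\{z\in T:|z_i|\le K\delta\gamma_i\text{ for all }i\}$. It has measure at least $3/4$ under the centred Gaussian law with covariance $\delta^2\Gamma^{-1}$. Pairing $z$ with $-z$, and then using $|Lz|^2\le\langle\Gamma z,z\rangle$, we get

$$\int_{w_1+O}\varphi_{\delta^2}(a-Lw)\,dw\ge e^{-|a-Lw_1|^2/(2\delta^2)}\int_O\varphi_{\delta^2}(Lz)\,dz\ge\frac34e^{-4q-\ell(y_0)^2}(\det\Gamma)^{-1/2}.\tag{11}$$

Every $w\in w_1+O$ satisfies $|(w-w_0)_i|\le\nu_i$ for all $i$. Hence $\hat w\in Q$ and, by (10),

$$|\hat y-y_0|\le2|\nu|+\bar\nu\rho\le\frac{\rho}{4\sqrt N}.$$

Since $\|F_l\|\le\Lambda\le4\sqrt N(1+\mu)$, it follows that $\ell(y_0)\le\ell(\hat y)+1$. The same statements hold for the other player, and so $(\hat w,\hat w')\in\Omega$. Multiplying (11) by its counterpart, we find that on $\mathcal G$

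$$1_{\mathcal E_B}\lesssim e^{4q+4q'}(\det\Gamma\det\Gamma')^{1/2}\iint_{(\hat w,\hat w')\in\Omega}e^{2\ell(\hat y)^2+2\ell'(\hat x)^2}\varphi_{\delta^2}(a-Lw)\,\varphi_{\delta^2}(b-L'w')\,dw\,dw'.\tag{12}$$

The right side no longer involves $t$.

*Step 3. Integration of the majorant.* Taking the expectation in $a$ turns $\varphi_{\delta^2}(a-Lw)$ into $\varphi_{\alpha+\delta^2}(Lw)$. We have $\delta^2\le\alpha/N$. On $\mathcal G$ we also have $|L\nu|\le2\Lambda|\nu|=\sqrt q/(2N)$ and

$$|L\hat w|^2\le(1+1/N)|Lw|^2+(N+1)|L\nu|^2.$$

These inequalities give $\varphi_{\alpha+\delta^2}(Lw)\le e^{1+q/4}\varphi_{\alpha_*}(L\hat w)$. The change from $w$ to $\hat w$ contributes the factor $(1+\bar\nu)^{m-1}\le e^{\sqrt q/16}$.

Apply the inequality $e^{10s}\le1+(e^{10}-1)s$, valid for $0\le s\le1$, to the eigenvalues of $\kappa^2\Gamma^{-1}$. This yields

$$e^{5q}(\det\Gamma)^{1/2}\le\Delta:=\det(L_0^TL_0+e^{10}\kappa^2\mathrm{Id})^{1/2}.$$

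Consequently, on $\mathcal G$,

$$P(\mathcal E_B\mid\bar A,F_1,\dots,F_r)\lesssim\Delta\Delta'\iint_\Omega e^{2\ell(y)^2+2\ell'(x)^2}\varphi_{\alpha_*}(Lw)\,\varphi_{\alpha_*}(L'w')\,dw\,dw'.\tag{13}$$

It remains to compare $\Delta\Delta'$ with $|\det L_0\det L_0'|$. The event $\mathcal E_B$ forces $k\ge\rho^{-2}$, so we consider only such pairs.

Let $H$ be the compression of $\bar A_{IJ}$ to the vectors with zero sum. It is a square matrix of order $k-1$; empty determinants are taken to be $1$. Split $T$ into its $y$-part and its $u$-part. Split $\mathbf 1^\perp$ into the zero-sum vectors supported in $I$ and their orthogonal complement $\Pi(R^{I^c})$. Then

$$L_0=\begin{pmatrix}-H&0\\D_1&D\end{pmatrix}=\begin{pmatrix}-H&0\\0&D\end{pmatrix}\begin{pmatrix}\mathrm{Id}&0\\D^{-1}D_1&\mathrm{Id}\end{pmatrix}.$$

The block $D$ is the restriction of $\Lambda\Pi$ to $R^{I^c}$. It is deterministic, and its singular values are at least $\Lambda\sqrt{k/m}\ge\Lambda/\theta$. On $\mathcal G$ we have $\|D_1\|\le\Lambda$. The last factor therefore has determinant $1$ and an inverse of norm at most $2\theta$. With $\eta=2e^5\theta\kappa=1/(\theta\sqrt N)$, we obtain

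$$\Delta^2\le\det(H^TH+\eta^2\mathrm{Id})\det(D^TD+\eta^2\mathrm{Id})\le e\,(\det D)^2\det(H^TH+\eta^2\mathrm{Id}).$$

For the other player $H$ is replaced by $H^T$. Thus, on $\mathcal G$,

$$\Delta\Delta'\le e\,|\det D\det D'|\det(H^TH+\eta^2\mathrm{Id}),\tag{14}$$

whereas $|\det L_0\det L_0'|=|\det D\det D'|(\det H)^2$ always holds.

Insert (14) into (13), drop the restriction to $\mathcal G$, and remove the exponential factor by (9). Then fix $(w,w')\in\Omega$. The density of $\bar A$, multiplied by $\varphi_{\alpha_*}(Lw)\varphi_{\alpha_*}(L'w')$, is proportional to a Gaussian density. Its inverse covariance has norm at most

$$2+(|x|^2+|y|^2)/\alpha_*\le18\theta^2.$$

Let $\tilde E$ denote expectation under this law. Under it, $H=H_1+\tau G$, where $\tau^2=1/(18\theta^2)$ and $G$ is standard and independent of $H_1$.

Condition on $H_1$. Adjoining one more column of $H$ multiplies the Gram determinant of a set of columns by the squared distance from the new column to their span. Given those columns, this squared distance has expectation at least $\tau^2$. Hence a principal minor of $H^TH$ obtained by deleting $j$ indices has expectation at most $\tau^{-2j}\tilde E(\det H)^2$. Expansion in principal minors gives

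$$\tilde E\det(H^TH+\eta^2\mathrm{Id})\le(1+\eta^2/\tau^2)^{k-1}\,\tilde E(\det H)^2\le e^{18}\,\tilde E(\det H)^2.$$

By Fubini's theorem, $P(\mathcal E_B\cap\mathcal G)$ is at most a constant times the term of (7) indexed by $B$. There are at most $2^N$ pairs $B$, and $\mathcal G$ fails with probability at most $de^{-3N}$. This proves (8).

Kernels do not change when $h$ is multiplied by a positive number. One can choose $\lesssim\varepsilon^{-r}$ boxes $\{h_0+\sum_lt_le_l:|t_l|\le\varepsilon\}$ so that every ray meets one of them, and

$$\varepsilon^{-1}\lesssim N^{3/2}(1+\mu)^2\sqrt{\log N}\;\theta^3.$$

Summing (8) over these boxes and over the numbers $\rho=2^{-j}\in[N^{-1/2},1]$, we arrive at

$$E\,\mathcal N(R^d\setminus\{0\})\lesssim\Big(N^{3/2}(1+\mu)^2\sqrt{\log N}\Big)^r\sum_\rho(\rho\sqrt N)^{3r}\Big(\sup_{h_0}p(\rho)+e^{-N}\Big).\tag{15}$$

Since $p(\rho)\le1$, inequality (4) follows.

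*Step 4. The solution of a centred square game.* From now on $m=n$ and all $M_l$ vanish. Thus we may take $\mu=0$, and $A$ is standard. The letter $c$ denotes positive absolute constants, which may change from line to line.

We claim that there is an absolute constant $c_0$ such that, except with probability $\lesssim e^{-cn}$, the kernel, the solution and the value of $A$ satisfy

$$|x|,\ |y|,\ |v|\le c_0/\sqrt n,\qquad k\ge n/c_0,\qquad n-k\ge n/c_0.\tag{16}$$

Let $\Theta=\{\xi\in R^n:|\xi|\le1,\ \sum_i|\xi_i|\le\beta\sqrt n\}$ and $\omega=E\sup_{\xi\in\Theta}\langle g,\xi\rangle$, with $g$ standard. For every $s>0$,

$$\omega\le s\beta\sqrt n+\big(nE(|g_1|-s)_+^2\big)^{1/2}.$$

We can therefore fix an absolute $\beta>0$ such that $\omega\le\sqrt n/15$. Writing $s^-$ for the negative part of $s$, put

$$Z_1=\sup_{\xi\in\Theta}\Big(\frac{n|\xi|}{\sqrt{2\pi}}-\sum_i(A\xi)_i^-\Big),\qquad Z_2=\sup_{\xi\in\Theta}\langle\xi,A\mathbf 1\rangle.$$

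Symmetrization and the contraction principle [10] give $EZ_1\le2\sqrt n\,\omega$, while $EZ_2=\sqrt n\,\omega$. So $E(Z_1+Z_2)\le n/5$. The sum is a $2\sqrt n$-Lipschitz function of the entries of $A$. Hence

$$P\big(Z_1+Z_2\ge n/\sqrt{2\pi}\big)\le e^{-cn}.$$

Suppose that $|y|\ge|x|$ and $|y|\ge1/(\beta\sqrt n)$. Then $y/|y|$ and $-x/|y|$ belong to $\Theta$. From $A^Tx\le v\mathbf 1$ we get $-nv/|y|\le Z_2$. From $Ay\ge v\mathbf 1$ we then get $\sum_i(Ay)_i^-/|y|\le Z_2$. Thus $Z_1+Z_2\ge n/\sqrt{2\pi}$. The case $|x|\ge|y|$ follows on replacing $A$ by $-A^T$.

This proves the bounds on $|x|$ and $|y|$. The bound on $v=x^TAy$ follows from $P(\|A\|>3\sqrt n)\le e^{-n/2}$, and the lower bound on $k$ from $k\ge|y|^{-2}$.

Finally, if $(I,J)$ is a kernel, then all entries of $A_{IJ}^{-1}\mathbf 1$ have the same sign. The law of $A$ is invariant under sign changes of columns, so this has probability $2^{1-k}$. For large $c_0$,

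$$\sum_{j<n/c_0}\binom nj^22^{1-n+j}\lesssim e^{-cn},$$

and (16) is proved.

The likelihood ratio of the two laws of $(a,b)$ used for $A^*$ and $A$ has second moment

$$\big(1-(\alpha_*/\alpha-1)^2\big)^{-(N-2)/2}\lesssim1.$$

By the Cauchy–Schwarz inequality and (16), $p(\rho)\lesssim e^{-cn}$ whenever $\rho>4c_0/\sqrt n$. The sum in (15) is therefore $\lesssim1$. This gives the upper bound in (5).

*Step 5. Nearby weights have different kernels.* Let $A$ and $F$ be independent standard $n\times n$ matrices, and let $0<t\le1$. We prove that

$$P(A\text{ and }A+tF\text{ have the same kernel})\lesssim e^{-cU^2},\qquad U:=\sqrt n\,t^{1/3}.\tag{17}$$

Note that $U^2\le n$. We may assume that $U$, and hence $n$, is large. Condition on the kernel $B=(I,J)$, the solution $(x,y)$ and the value $v$ of $A$. We may suppose that they satisfy (16). Regard $x$ and $y$ as vectors in $R^I$ and $R^J$.

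We first identify the conditional law. With $H=\Pi A_{IJ}\Pi$, we have

$$A_{IJ}=v\mathbf 1\mathbf 1^T+W,\qquad W=(\mathrm{Id}-\mathbf 1x^T)H(\mathrm{Id}-y\mathbf 1^T).$$

The identities

$$\Pi A_{IJ}\mathbf 1=-kHy,\qquad\Pi A_{IJ}^T\mathbf 1=-kH^Tx,\qquad\mathbf 1^TA_{IJ}\mathbf 1=k^2(v+x^THy)$$

show that the Jacobian of $(H,x,y,v)\mapsto A_{IJ}$ is a constant times $(\det H)^2$, the determinant being taken on $\mathbf 1^\perp$. For fixed $x,y$, the map $H\mapsto W$ is a linear bijection onto the operators $y^\perp\to x^\perp$, and it multiplies the determinant by a constant. The probability of the remaining inequalities in (2) depends only on $(x,y,v)$. It follows that:

- $W$ has a density proportional to $(\det W)^2\exp\big(-\frac12\sum_{i,j}(W_{ij}+v)^2\big)$ on these operators;
- the rows $A_{iJ}$, $i\notin I$, are independent of one another and of $W$, and each is standard conditioned on $\langle A_{iJ},y\rangle\ge v$.

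Let $(y',v')$ be the almost surely unique solution of $(A+tF)_{IJ}y'=v'\mathbf 1$, $\mathbf 1^Ty'=1$. Write $y'=sy+z$ with $z\perp y$, so that $|s-1|\le\sqrt n|z|$. Put $\Phi=(\mathrm{Id}-\mathbf 1x^T)F_{IJ}$ and $g=\Phi y\in x^\perp$. Multiplying the equations by $x^T$ and eliminating $v'$, we obtain

$$v'=v+t\,x^TF_{IJ}y',\qquad(W+t\Phi)z=-st\,g.\tag{18}$$

Except with probability $\lesssim e^{-cU^2}$, we have

$$\|F_{IJ}\|\le3\sqrt n,\qquad\|\Phi\|\lesssim\sqrt n,\qquad|g|\ge c,\qquad|\langle\mathbf 1,g\rangle|\lesssim U.\tag{19}$$

The second estimate follows from the first and (16). For the third, use $|g|\ge|\Pi F_{IJ}y|$, $|y|\ge n^{-1/2}$ and $k\ge n/c_0$. For the fourth, note that $\langle\mathbf 1,g\rangle=\langle\mathbf 1-kx,F_{IJ}y\rangle$ is centred normal with variance $\lesssim1$.

Fix $F_{IJ}$ satisfying (19), put $\bar g=g/|g|$, and condition also on $(\mathrm{Id}-\bar g\bar g^T)W$. Almost surely, the restriction of $(\mathrm{Id}-\bar g\bar g^T)(W+t\Phi)$ to $y^\perp$ has a one-dimensional null space. Let $\xi$ be a unit vector spanning it. By (18), $z$ is a multiple of $\xi$, and

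$$|z|\,\big|\langle W^T\bar g,\xi\rangle+t\langle\bar g,\Phi\xi\rangle\big|=|s|\,t\,|g|.\tag{20}$$

The conditional density of $W^T\bar g$ on $y^\perp$ is a Gaussian density times the square of a linear form. The Gaussian has identity covariance and a mean of length at most $|v|\sqrt n\,|\langle\mathbf 1,\bar g\rangle|\lesssim U$. Every normal variable $\chi$ satisfies $E\chi^4\le3(E\chi^2)^2$. The Cauchy–Schwarz inequality therefore shows that $|\langle W^T\bar g,\xi\rangle|\lesssim U$, except with probability $\lesssim e^{-cU^2}$.

Outside this event, if $|s|\ge1/2$, then (19) and (20) give

$$\sqrt n|z|\ge\frac{c\,t\sqrt n}{U+t\sqrt n}=\frac{c\,U^2}{n+U^2}.$$

If $|s|<1/2$, then $\sqrt n|z|\ge1/2$. In either case,

$$\vartheta:=\frac{\sqrt n|z|}{1+\sqrt n|z|}\ge\frac{c\,U^2}n.\tag{21}$$

Now condition on blocks $A_{IJ}$ and $F_{IJ}$ for which (19) and (21) hold. For $i\notin I$, let $u_i=\langle A_{iJ},y\rangle-v\ge0$. The slack of row $i$ in the new game is

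$$u_i'=su_i+(s-1)v-t\,x^TF_{IJ}y'+\varsigma\chi_i,\qquad\varsigma^2=|z|^2+t^2|y'|^2,$$

where the $\chi_i$ are standard normal and all the $u_i,\chi_i$ are independent. By (16) and (19), the two middle terms are $\lesssim\varsigma$ in absolute value.

The variable $u_i$ is $N(-v,|y|^2)$ conditioned to be nonnegative. Hence (16) gives $P(u_i\le\vartheta/\sqrt n)\ge c\vartheta$. When $u_i\le\vartheta/\sqrt n$, we have $|s|u_i\le|z|\le\varsigma$. It follows that $P(u_i'<0)\ge c\vartheta$, independently for each $i\notin I$.

If $B$ is a kernel of $A+tF$, then all the $u_i'$ are nonnegative. By (16) and (21), this has probability at most $(1-c\vartheta)^{n-k}\le e^{-cU^2}$. Thus (17) holds.

*Step 6. The lower bound.* Choose a spherical cap in $C^{+i}$ of angular radius at most $\pi/8$, with its normalized surface measure. Let $\pi_B$ be the measure of the set of $h$ in the cap for which $B$ is a kernel of $A(h)$. By Step 1 and Fubini's theorem, $\sum_B\pi_B=1$ almost surely. Hence $\mathcal N(C^{+i})\ge1/\sum_B\pi_B^2$.

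If unit vectors $h,h'$ make an angle $\arctan t$, then $A(h')$ is a positive multiple of $A(h)+tF$, with $F$ standard and independent of $A(h)$. By (17), up to a factor depending on the cap, $E\sum_B\pi_B^2$ is at most

$$\int_0^1e^{-cnt^{2/3}}\,t^{r-1}\,dt\lesssim n^{-3r/2}.$$

Jensen's inequality now gives the lower bound in (5). This finishes the proof. ∎

The theorem also applies to the two conditions

$$z\in\bigcap_{y\in Y}\big(f(X,y)+C\big),\qquad z\in\bigcap_{x\in X}\big(f(x,Y)-C\big).\tag{22}$$

They are the vector forms of $z\ge\max\min f$ and $z\le\min\max f$. They are also Blackwell's conditions [2] for the approachability of $z-C$ by the first player and of $z+C$ by the second.

COROLLARY 1. *Fix $d$, let $C=R^d_+$, and let $f$ be a Gaussian perturbation with ratio $\mu$. Suppose that one kernel of one matrix $A(h)$, $h\in C^+\setminus\{0\}$, is given; a single linear program supplies it. Then all kernels for $h\in C^+\setminus\{0\}$ can be listed, and both conditions (22) can be decided exactly for any given $z$, with an expected number of real arithmetic operations and comparisons polynomial in $N$ and $\mu$.*

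PROOF. Identify $(I,J)$ with the $m$-element subset $J\cup I^c$ of the $N$ columns and rows. Call two such sets adjacent if they differ by one exchange. We first show that the kernels of any fixed matrix $A$ form a connected graph.

Let $v$ be its value, and consider the polytopes

$$\mathcal P=\{(y,Ay-v\mathbf 1):y\text{ optimal}\},\qquad\mathcal P'=\{(v\mathbf 1-A^Tx,x):x\text{ optimal}\}.$$

An $m$-element set is a kernel exactly when it contains the support of a point of $\mathcal P$ and misses the support of a point of $\mathcal P'$. By strict complementarity [13], the unions $\Sigma$ and $\Sigma'$ of these supports partition the $N$ indices. Exchanging an element of $\Sigma'$ for an element of $\Sigma$ turns a kernel into a kernel.

Suppose that $|\Sigma|\ge m$; the other case is symmetric, on passing to complements. Then every kernel is connected to one contained in $\Sigma$. The kernels contained in $\Sigma$ are its $m$-element subsets which contain the support of a vertex of $\mathcal P$. Those belonging to one vertex are clearly connected.

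The polytope $\mathcal P$ is a face of $\{(y,u)\ge0:\Pi(Ay-u)=0,\ \mathbf 1^Ty=1\}$, which is defined by $m$ equations. Each vertex thus has at most $m$ nonzero coordinates, and two adjacent vertices together use at most $m+1$. Adjacent vertices therefore have equal or adjacent kernels, and connectedness follows.

For each $B$, the weights for which $B$ is a kernel form a closed subset of the simplex of weights. These finitely many sets cover the simplex, which is connected. Hence all the kernels in question form a connected graph. It can be searched by testing at most $mn$ neighbours of each kernel found.

Square matrices of corank at least $d$ have codimension $d^2>d-1$. So, almost surely, no square submatrix of any $A(h)$, $h\ne0$, has corank $d$ or more. The equations for $(y,v)$ in (2), together with $\mathbf 1^Ty=1$, then leave at most $d$ degrees of freedom.

If the polytope of admissible $(y,v)$ is nonempty, it has a vertex. This vertex is given by a nonsingular system in which at most $d$ of the equations are replaced by active inequalities. There are polynomially many such systems, and the same holds for $x$. By Cramer's rule, each test is an existential statement about polynomially many polynomials of degree $O(N)$ in the $d$ variables $h$. For fixed $d$ it is decidable in polynomially many operations [14].

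Finally, by separation and (1), the conditions (22) say respectively that $h(z)\ge v(h)$ and $h(z)\le v(h)$ for all $h\in C^+$. Each can be checked in the same way, one kernel at a time. The total work is $\mathcal N(C^+\setminus\{0\})$ times a polynomial in $N$, and (4) applies. ∎

REMARK 1. Without noise, no polynomial bound holds. Goldfarb's cube (see [15]) is a $p$-dimensional polytope with $2p$ facets, whose $2^p$ vertices are mapped to distinct vertices of a polygon by a linear map $(\psi_1,\psi_2)$. After changing signs, at least $2^{p-2}$ of them are unique minimizers of positive combinations of $\psi_1$ and $\psi_2$.

Place the cube in $X$, with $m=p+1$, as the set $\{x:g_j(x)\le0,\ j=1,\dots,2p\}$, where the $g_j$ are affine. Put $g_0=0$ and

$$f_l(x,y)=\psi_l(x)+L\sum_{j=0}^{2p}y_jg_j(x),\qquad l=1,2.$$

For large $L$ the penalty is exact, so each of those vertices is the unique optimal $x$ for some positive weight. The conditions that a kernel imposes on $x$ do not depend on the weight, so different vertices need different kernels. Thus $\mathcal N(C^{+i})\ge2^{p-2}$ for $C=R^2_+$. Each $f(x,Y)$ lies on a line parallel to $(1,1)$, so $f$ satisfies conditions (i)–(iii) of [8, Theorem 1].

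REMARK 2. We have counted the saddle points at which both players use the same weight. Saddle points obtained from two different weights, as in [3], are not covered. The two sides of (5) differ by the factor $(\log n)^{(d-1)/2}$, and we do not claim that the powers of $N$ and $1+\mu$ in (4) are optimal.

The closest earlier results are the bounds for parametric linear programs due to Borgwardt [16], Spielman and Teng [12], Dadush and Huiberts [17], and Bach and Huiberts [18]. There the parameter enters only the objective or the right-hand side, and the regions being counted are polyhedral. In (1) the whole matrix moves. The function $v$ need be neither convex nor concave, and the region of a kernel may be curved or disconnected.

Röglin and Teng [19] and Moitra and O'Donnell [20] proved smoothed polynomial bounds on the number of Pareto optima of a single decision maker with binary variables. Jonasson [21] studied the supports of optimal strategies in one random game. Integral formulas of the type (7) are standard in the study of random games; see McLennan [22]. Mannor and Tsitsiklis [23] showed that checking approachability conditions is NP-hard in general, and gave an approximate test in fixed dimension. To our knowledge, Theorem 1 is the first polynomial average-case or smoothed bound for the whole family (1), even for two criteria.
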